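# The Optimal Accumulated Compression Budget in Streaming Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming importance sampler with finite memory must perturb its kernel mean embedding in order to discard particles. Koppel, Bedi, Sadler and Elvira bound the resulting bias through the sum of the norms of these perturbations, the *accumulated budget*. With a budget $\epsilon$ per step, their dictionary has size $O(\epsilon^{-2p})$ in dimension $p$, however long the stream.

We determine the best tradeoff between dictionary size $M$ and accumulated budget for kernels on $[0,1]^p$ with bounded $\alpha$-Hölder feature maps. In the worst case over such kernels, and over streams independent of the scheme's random bits, the least expected budget per unit weight is of order
$$M^{-\alpha/p}\min\{1,\,p/\sqrt M\},$$
with constants depending only on $\alpha$. For Lipschitz kernels, a small average budget $\epsilon$ therefore needs $\Theta((p/\epsilon)^{2p/(p+1)})$ nodes. The lower bound holds even if the stream is known in advance. The upper bound is attained in one pass, with signed weights on grid nodes. A variant with nonnegative weights on the particles themselves attains $O(p\log(2M)/\sqrt M)$.

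## I. Introduction

Importance sampling represents a posterior by weighted particles, and its accuracy improves only as their number grows. To run it indefinitely, one must compress the particles as they arrive.

Koppel, Bedi, Sadler and Elvira [1] do this in a reproducing kernel Hilbert space (RKHS). Their algorithm, CKIS, adds each particle to a mean embedding and then prunes the dictionary, moving the embedding by at most $\epsilon_n$ at step $n$. Their analysis has two parts. The compression error after $N$ steps is at most $\sum_{n\le N}\epsilon_n$ [1, Lemma 1]. For bounded weights and a constant budget $\epsilon$, a covering argument bounds the dictionary size by $O(\epsilon^{-2p})$, uniformly in $N$ [1, Theorem 2].

The sum $\sum\epsilon_n$ is a strong guarantee. It can be computed during the run, it does not rely on errors cancelling, and it controls every time window at once. Its price in [1] is exponential in the dimension: $M$ nodes buy an average budget of only $M^{-1/(2p)}$. We ask how small this sum can be made by any scheme of the same model order.

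**Contributions.** Theorem 1 answers this question up to constants that are independent of both $M$ and $p$. In the worst case over Lipschitz kernels and streams, the rate of [1] can be improved by exactly the factor $\min\{1,p/\sqrt M\}$. Thus only a constant can be gained below $p^2$ nodes, while $O(p^2/\epsilon^2)$ nodes always suffice. Our upper bounds concern the expected budget averaged over the stream, and the stream must not depend on the scheme's random bits.

Theorem 2 treats general domains, using only observed particles and nonnegative weights. Its budget is logarithmic in the covering number, and this dependence is optimal. Theorem 3 shows that the factor $p$ disappears for independent draws whose weights have bounded relative variance.

**Additional Context.** Covering bounds for kernel dictionaries go back to Engel, Mannor and Meir [2] and are used for online learning in [3]. The closest dimension-free result is the merge-and-reduce scheme of Karnin and Liberty [4], whose analysis also adds up the errors of individual compressions. It stores $O(\epsilon^{-2}\log^3(\epsilon^2N))$ points, which is unbounded on an infinite stream. Merge-and-reduce remains in use for kernel problems [5]. Its dependence on $N$ has recently been removed for clustering and subspace embeddings [6].

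Reservoir sampling [7], the randomized scheme of [4], and Compress [8] obtain a small *final* error through random cancellation. Such bounds do not control the accumulated budget. Likewise, the exponent $1/2+\alpha/p$ is classical for the final error of stratified sampling [9]. Our lower bounds concern the accumulated budget and do not restrict the final error. For our kernel class, we know of no earlier bound on this budget whose memory is both independent of $N$ and polynomial in $p$.

We borrow several standard devices: Misra–Gries counters [10], randomized telescoping [11], [12], geometric hashing [13], the John–Nirenberg stopping argument [14], light children in trees [15], chaining [16], and disjoint bump functions [9].

## II. Elements of Streaming Compression

A *stream* is a sequence of particles $x_n\in\mathcal X$ with weights $g_n>0$. In importance sampling, $x_n$ is drawn from a proposal $\pi$ and $g_n=\tilde q(x_n)/\pi(x_n)$, where $\tilde q$ is an unnormalized version of the target $q$. Write
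$$\gamma_N=\sum_{n\le N}g_n\delta_{x_n},\qquad W_N=\sum_{n\le N}g_n .$$

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$, RKHS $\mathcal H$, and feature map $\phi(x)=\kappa(x,\cdot)$. For a finitely supported signed measure, put $\|\mu\|=\|\int\phi\,d\mu\|_{\mathcal H}$.

A *scheme of model order $M$* produces signed measures $\mu_0=0,\mu_1,\mu_2,\dots$ on $\mathcal X$, each with at most $M$ atoms, called nodes. Its budgets are
$$\epsilon_n=\|\mu_{n-1}+g_n\delta_{x_n}-\mu_n\|,\qquad B_N=\sum_{n\le N}\epsilon_n . \tag{1}$$
Thus $B_N$ is the length of the path traced by the error $\gamma_n-\mu_n$, and
$$\|\gamma_N-\mu_N\|\le B_N. \tag{2}$$
The empty scheme $\mu_n=0$ has $B_N\le W_N$.

Throughout, $c$ and $C$ are positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Counters hold exact real numbers.

## III. Compressing by Gradual Release

Deleting one particle can cost its whole weight. We instead move many weights at once, with independent mean-zero velocities, so that their costs add in quadrature. We first do this for streams $(i_n,g_n)$ over an alphabet $\{1,\dots,U\}$.

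Let $m$ be the power of two in $(M/6,M/3]$, and let $H\ge4$ be the least integer with $U\le m2^{H-3}$. Then $H\le C\log(2+U/M)$. If $M<3$ or $H>\sqrt m$, we use the empty scheme. Otherwise we pad the alphabet so that $U=m2^{H-3}$ and proceed as follows.

### A. Table and Buckets

Each arrival adds $g_n$ to a table entry $h_{i_n}$. When $m$ entries are positive, an internal clock $t$ runs, and these entries decrease at rate $1/m$ until one vanishes. This stretch of clock time is an *episode*. Let $u_i(t)\in\{0,1/m\}$ be the outflow from entry $i$. It is determined by the stream, and $\sum_iu_i(t)=1$.

A *bucket* with inflow $u\ge0$ and leak rate $\lambda\ge0$ has content
$$b(t)=\max_{0\le a\le t}\int_a^t(u-\lambda). \tag{3}$$
It is a single counter that changes at rate $u-\lambda$ and is not allowed to become negative.

Each symbol $i$ has a random level $J_i\in\{1,\dots,H\}$, fixed for the whole stream. Level $j$ has probability $\omega_j=2^{-j}$ for $j<H$, and $\omega_H=2^{1-H}$. Given a speed $s(t)\ge1$, defined below, set
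$$v=2560H/m,\qquad \lambda_j(t)=v2^{-j}s(t)\quad(0\le j<H),\qquad\lambda_H=0 .$$
Let $b_{i,j}$ be the bucket with leak $\lambda_j$ fed from entry $i$. The *main bank* keeps only $b_{i,J_i-1}$ and $b_{i,J_i}$. The weight of symbol $i$ is
$$w(i)=h_i+\frac{b_{i,J_i}-b_{i,J_i-1}}{\omega_{J_i}} . \tag{4}$$
If all inflow is admitted, the expectation of (4) telescopes to the total weight that $i$ has received.

### B. Pilot and Gates

To keep few buckets nonempty, we raise the speed when the main bank is likely to be crowded. Measuring that bank directly would make $s$ depend on the levels, so we use an independent *pilot bank*.

Let $R$ be the power of two with $\sqrt m/2<RH\le\sqrt m$. Each symbol has one pilot bucket, fed by a copy of $u_i$. Its leak is a constant $\theta_i$, uniform on $\{k/U:1\le k\le U/R\}$. If $Y(t)$ pilot buckets are nonempty, the speed is
$$s(t)=1+\big(Y(t)/(RH)\big)^2 .$$

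A symbol *occupies* a bank if it has a nonempty bucket there. Each bank has its own *gate*. If more than $m$ symbols occupy the bank at the start of an episode, its inflow is discarded until at most $m$ do. The gate then stays open for the rest of the episode. An episode feeds only $m$ symbols, so at most $2m$ ever occupy a bank.

The families $(J_i)$ and $(\theta_i)$ are independent of each other, and each is three-wise independent. Two random polynomials of degree at most two over the field with $U$ elements generate them. Only nonzero counters are stored.

> **Algorithm 1 (Gradual release).** Draw $(J_i)$ and $(\theta_i)$, and set $w_0=0$. For $n=1,2,\dots$:
>
> 1. Add $g_n$ to $h_{i_n}$.
> 2. If $m$ table entries are positive, run an episode, updating the pilot bank, the speed and the main bank.
> 3. Output the vector $w_n$ given by (4).

All rates are piecewise constant, with finitely many changes per episode. The algorithm makes no kernel evaluations.

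### C. Dictionary on the Cube

Let $\mathcal X=[0,1]^p$, $M\ge2$ and $K=\lfloor(M/2)^{1/p}\rfloor$. For $k\ge0$, take the nested partitions of $\mathcal X$ into cubes of side $1/(2^kK)$. Let $P_kx$ be the centre of the level-$k$ cube containing $x$.

> **Algorithm 2 (Multilevel release).** Store $\sum_n g_n\delta_{P_0x_n}$ exactly. For each $k\ge1$ with $M_k=\lfloor M/(8k^2)\rfloor\ge1$, run Algorithm 1 with order $M_k$ on the symbols $P_kx_n$. For every centre $z$ to which this run gives weight $w$, add $w(\delta_z-\delta_{P_{k-1}z})$ to the output.

The model order is at most $K^p+2\sum_kM_k\le M$. For $M=1$ we use the empty scheme.

## IV. Balancing Budget and Memory

### A. Assumptions and Technical Lemmas

**Assumption 1.** The stream is independent of the scheme's random bits.

We may therefore condition on the stream. The assumption covers independent draws, Markov chains and changing proposals. It excludes proposals adapted using the compressed measure itself.

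**Assumption 2.** The domain is $[0,1]^p$, and $\|\phi(x)-\phi(y)\|_{\mathcal H}\le\|x-y\|_\infty^\alpha$ for a given $\alpha\in(0,1]$.

A kernel that is $\frac12$-Lipschitz in each argument satisfies Assumption 2 with $\alpha=\frac12$. This is the case in which covering gives the exponent $2p$ of [1].

The following two lemmas are proved in Appendices A and B.

**Lemma 1.** *Algorithm 1 stores $O(M)$ labelled counters. Its output $w_n$ is nonnegative, has at most $M$ nonzero entries, and satisfies $\operatorname{supp}w_n\subseteq\operatorname{supp}w_{n-1}\cup\{i_n\}$. Put $c_n=w_{n-1}+g_n\delta_{i_n}-w_n$. For every fixed stream, every $N$, and all fixed vectors $\psi_1,\dots,\psi_U$ in the unit ball of a Hilbert space,*
$$\mathbb E\sum_{n\le N}\Big\|\sum_ic_n(i)\psi_i\Big\|\le CW_N\min\Big\{1,\frac{\log(2+U/M)}{\sqrt M}\Big\}, \tag{5}$$
$$\mathbb E\sum_{n\le N}\|c_n\|_1\le CW_N\log(2+U/M). \tag{6}$$

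For the lower bound, let $L\ge1$ be an integer and $U=72M\,2^L$. For each $\ell=1,\dots,L$, split $\{1,\dots,U\}$ into $2^\ell$ consecutive *blocks* of equal size. The *tree kernel* is
$$\kappa_L(x,y)=\tfrac12\mathbf 1[x=y]+\tfrac1{2L}\,\#\{\text{blocks containing both }x\text{ and }y\}.$$
It is positive definite with unit diagonal.

**Lemma 2.** *For the tree kernel, any signed measures $\mu_0,\dots,\mu_U$ with at most $M$ atoms each satisfy*
$$\sum_{n=1}^U\|\mu_{n-1}+\delta_n-\mu_n\|\ge\frac U{221}\min\Big\{1,\frac L{\sqrt M}\Big\}.$$

Here $\mu_0$ is arbitrary, so this cost is paid on every sweep of a periodic stream.

### B. The Optimal Tradeoff

**Theorem 1.** *Let $p,M\ge1$, $\alpha\in(0,1]$, and*
$$\varepsilon^\star=M^{-\alpha/p}\min\{1,\,p/\sqrt M\}.$$

*(i) Under Assumptions 1 and 2, Algorithm 2 has model order at most $M$, and $\mathbb E[B_N/W_N]\le C_\alpha\varepsilon^\star$ for every $N$.*

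*(ii) There are a kernel satisfying Assumption 2 and a stream with unit weights on which every scheme of model order $M$ has $B_N/N\ge c\,\varepsilon^\star$ for all $N\ge72M2^p$. The scheme may know the kernel and the whole stream, and may place its nodes anywhere in the cube.*

*Proof.* (i) The case $M=1$ is trivial. Otherwise $K\ge M^{1/p}/4$, and
$$\phi(x)=\phi(P_0x)+\sum_{k\ge1}\big[\phi(P_kx)-\phi(P_{k-1}x)\big].$$
The $k$th bracket depends only on $P_kx$ and has norm at most $\eta_k=4\cdot2^{-k\alpha}M^{-\alpha/p}$. The first term is stored exactly, so $B_N$ is at most the sum of the budgets for the brackets.

If $M_k\ge1$, then $M_k\ge M/(16k^2)$, and the alphabet has at most $M2^{kp}$ symbols. The logarithm in (5) is then at most $Ckp$. Hence the expected budget of level $k$ is at most
$$CW_N\,\eta_k\,k^2\min\{1,p/\sqrt M\}.$$
If $M_k=0$, the level is discarded at cost at most $W_N\eta_k$. This obeys the same bound because $M<8k^2$. Summing over $k$ proves (i).

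(ii) We first transfer any unit vectors $\psi_1,\dots,\psi_U$ to the cube. Split it into subcubes of side $1/K'$, where $K'=\lceil U^{1/p}\rceil$, and choose $U$ of them, with centres $z_i$. Put $\eta=(K')^{-\alpha}/2\ge U^{-\alpha/p}/4$ and
$$\phi(x)=\eta\,(1-2K'\|x-z_i\|_\infty)\,\psi_i\quad\text{on the $i$th subcube}, \tag{7}$$
with $\phi=0$ elsewhere. This map vanishes on subcube boundaries, so
$$\|\phi(x)-\phi(y)\|\le2\eta\min\{1,K'\|x-y\|_\infty\}\le\|x-y\|_\infty^\alpha .$$
Thus $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ satisfies Assumption 2.

Every feature is a multiple of some $\phi(z_i)$. We may therefore move all nodes to the centres $z_i$, rescaling their weights, without changing any embedding.

Now let the $\psi_i$ be the features of the tree kernel with $L=p$, so that $\eta\ge M^{-\alpha/p}/576$. Let the stream repeat $z_1,\dots,z_U$. Lemma 2 applies to each of its $\lfloor N/U\rfloor\ge N/(2U)$ complete sweeps, which proves (ii). ∎

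For $\alpha=\frac12$, the kernel built from (7) is $\frac12$-Lipschitz, so both bounds hold within the Lipschitz class. Moreover, $M\le p^2$ gives $\varepsilon^\star\ge p^{-1/p}>\frac23$. Consequently, for all $\epsilon$ below an absolute constant, the least model order that guarantees an expected average budget $\epsilon$ is
$$\Theta\big((p/\epsilon)^{2p/(p+1)}\big),$$
with absolute constants.

Algorithm 2 uses grid nodes and signed weights. The next result needs neither, and applies on any domain.

**Theorem 2.** *Let Assumption 1 hold. Suppose we are given a partition of $\mathcal X$ into $U$ cells whose images under $\phi$ have diameter at most $M^{-1/2}$. There is a one-pass scheme of model order $M$, with nonnegative weights on retained particles, such that for every $N$,*
$$\mathbb E[B_N/W_N]\le C\min\Big\{1,\frac{\log(2+U/M)}{\sqrt M}\Big\}.$$
*For $U\ge144M$, this order is optimal in the worst case over kernels, streams and $N$.*

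*Proof.* If $\log(2+U/M)\ge\sqrt M$, use the empty scheme. Otherwise run Algorithm 1 on the cell indices. A particle that arrives in a cell of weight zero becomes the representative of that cell and carries its weight.

Let $\psi_i$ be the feature of a fixed point of cell $i$. Replacing each feature in (1) by the corresponding $\psi_i$ gives
$$\epsilon_n\le\Big\|\sum_ic_n(i)\psi_i\Big\|+\frac{\|c_n\|_1+g_n}{\sqrt M}.$$
Now apply (5) and (6). Optimality follows from Lemma 2 with singleton cells and $L=\lfloor\log_2(U/(72M))\rfloor$. ∎

Under Assumption 2, cubes of side at most $M^{-1/(2\alpha)}$ are admissible cells. Theorem 2 then gives an average budget of at most $C_\alpha\,p\log(2M)/\sqrt M$.

## V. Importance Sampling with Independent Draws

Let the $x_n$ be independent draws from $\pi$, with $Z=\mathbb Eg_1$ and $\rho=\mathbb Eg_1^2/Z^2<\infty$. For $|f|\le1$, the estimator $\gamma_N(f)/W_N$ has bias at most $12\rho/N$ [17, Theorem 2.1]. Under Assumptions 1 and 2, (2) therefore shows that Algorithm 2 satisfies
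$$\sup_{\|f\|_{\mathcal H}\le1}\big|\mathbb E[\mu_N(f)/W_N]-q(f)\big|\le\frac{12\rho}N+C_\alpha\varepsilon^\star .$$
The compression term does not depend on $\rho$. When $\rho$ is small, independence permits a simpler scheme without the factor $p$.

**Theorem 3.** *For independent draws under Assumption 2, a one-pass scheme of model order $M$ satisfies*
$$\mathbb EB_N\le C\sqrt\rho\,M^{-1/2-\alpha/p}\,NZ .$$
*Conversely, there are a kernel satisfying Assumption 2 and a discrete target $q=\pi$, with unit weights, for which every scheme of model order $M$ has $\mathbb EB_N\ge cM^{-1/2-\alpha/p}N$ for all $N\ge6M$.*

*Proof.* For the upper bound we may assume $M\ge4$. Store the measure rounded by $P_0$ exactly. It remains to track $\psi(x)=\phi(x)-\phi(P_0x)$, whose norm is at most $\eta_0=4M^{-\alpha/p}$.

Read the stream in batches of $r=\lfloor M/4\rfloor$ particles. Keep the first batch, whose weighted mean of $\psi$ is $\hat\psi$. When a later batch of total weight $G$ is complete, replace its weighted sum of $\psi$ by $G\hat\psi$. The model order is at most $M/2+2r$.

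Let $\bar\psi=\int\psi\,dq$. For any batch, the sum $X=\sum g_n(\psi(x_n)-\bar\psi)$ has independent mean-zero terms, so $\mathbb E\|X\|\le2\eta_0Z\sqrt{r\rho}$. For the first batch,
$$\hat\psi-\bar\psi=\frac X{rZ}+(\hat\psi-\bar\psi)\Big(1-\frac G{rZ}\Big),$$
so $\mathbb E\|\hat\psi-\bar\psi\|\le4\eta_0\sqrt{\rho/r}$. A later batch costs at most $\|X\|+G\|\hat\psi-\bar\psi\|$, whose mean is at most $6\eta_0Z\sqrt{r\rho}$. There are at most $N/r$ complete batches.

For the lower bound, use (7) with $U=6M$ orthonormal vectors, and sample the centres uniformly. A window of $U$ steps contains $D$ distinct centres, with $\mathbb ED\ge U/2$. The dictionaries at its two ends meet at most $2M$ of these. The window therefore costs at least
$$\eta\sqrt{(D-2M)_+}\ge\eta(D-2M)/\sqrt U,$$
whose mean is at least $\eta\sqrt U/6$. Summing over disjoint windows finishes the proof. ∎

The same construction shows that the improvement requires a change of algorithm. Use orthonormal vectors in all $(K')^p$ subcubes, with $\eta>\epsilon$. Removing the last copy of a sampled centre costs at least $\eta$, so CKIS with constant budget $\epsilon$ eventually keeps every centre. For $\alpha=\frac12$ and fixed $p$, this is of order $\epsilon^{-2p}$ nodes.

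## VI. Conclusions

For Hölder feature maps on the cube, we have determined the minimax accumulated budget in every dimension and at every model order. The exponential dictionary size in [1] can be avoided when the budget is averaged over the stream. For arbitrary streams and small budgets, a quadratic dependence on the dimension cannot. We do not know whether the same rate is attainable by a deterministic scheme with $O(M)$ working memory. Such a scheme would also cover proposals adapted to the compressed measure.

## Appendix A. Proof of Lemma 1

The empty scheme satisfies the lemma whenever it is used, so assume $4\le H\le\sqrt m$.

By (3), $b_{i,j}\ge b_{i,j-1}$, with strict inequality when $b_{i,j}>0$. Thus $w(i)\ge0$, with equality exactly when $h_i=0$ and $i$ does not occupy the main bank. Such a symbol keeps weight zero until it next arrives. The support has size at most $m+2m\le M$.

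Let $T\le W_N$ be the clock time after step $N$. Unmarked integrals are over $[0,T]$, and $|\cdot|$ denotes the Lebesgue measure of a set of times. Arrivals enter the table exactly, so $c_n=-\int\dot w$, with the integral taken over the episode of step $n$, if there is one.

### 1. Comparing buckets

The outflow of a bucket is $o=u-\dot b$. Almost everywhere, $o=\lambda$ on $\{b>0\}$ and $o=u\le\lambda$ on $\{b=0\}$. Hence $0\le o\le\lambda$ and $\int o\le\int u$.

Suppose the inflow is reduced to $\tilde u\le u$ while the leak is unchanged. Then $\tilde b\le b$ by (3), and the two cases above give $\tilde o\le o$. Therefore
$$\int|o-\tilde o|=\int(u-\tilde u)-\big(b(T)-\tilde b(T)\big)\le\int(u-\tilde u). \tag{8}$$

### 2. A maximal estimate

For integrable $f\ge0$, extended by zero, put $f^*(t)=\sup_{\tau>0}\tau^{-1}\int_{t-\tau}^tf$. We use Riesz's inequality $|\{f^*>y\}|\le\|f\|_1/y$ for $y>0$ [18]. The function
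$$\Lambda(t)=\sum_iu_i^*(t)$$
is bounded and lower semicontinuous, and $\Lambda(0)=0$.

Let $I=(a,a+\tau)\subseteq[0,T]$ and $z_i=\int_Iu_i$. Then $z_i\le\tau/m$ and $\sum_iz_i=\tau$. By the inequalities of Riesz and Jensen,
$$\sum_i\int_I(u_i\mathbf 1_I)^*\le\sum_i\int_0^{1/m}\min\{\tau,z_i/y\}\,dy=\sum_iz_i\Big(1+\ln\frac{\tau}{mz_i}\Big)\le\tau\Big(1+\ln\frac Um\Big)\le H\tau .$$
For $t\in I$, splitting an averaging window at $a$ gives $\Lambda(t)\le\Lambda(a)+\sum_i(u_i\mathbf 1_I)^*(t)$.

Apply these two facts to each component $I$ of the open set $\{t\in(0,T):\Lambda(t)>y\}$, where $y\ge0$. Its left endpoint has $\Lambda(a)\le y$, so $\Lambda>y+2H$ on at most half of $I$. By induction, $\Lambda>2kH$ on a set of measure at most $2^{-k}T$. Consequently
$$\int(R^2\Lambda^2+R\Lambda)\le C(RH)^2T. \tag{9}$$

### 3. The pilot rarely underestimates $\Lambda$

Let $Y^\circ\ge Y$ be the pilot count with the gate always open. In that system, bucket $i$ is nonempty exactly when $\theta_i<u_i^*(t)$. Hence
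$$R(\Lambda-1)\le\mathbb EY^\circ\le R\Lambda,\qquad\operatorname{Var}Y^\circ\le\mathbb EY^\circ .$$
Together with (9), this gives
$$\mathbb E\int s\le CT. \tag{10}$$

Let $d_i'$ be the inflow of symbol $i$ discarded by the pilot gate. When the gate is closed, at least $m$ symbols other than $i$ occupy the ungated bank. By three-wise independence and Markov's inequality for the squared count,
$$\mathbb E[d_i'\mid\theta_i]\le m^{-2}\int u_i\,(R^2\Lambda^2+R\Lambda).$$

If $\theta_i\ge1/m$, the bucket is always empty. Otherwise, consider the times when the gated bucket is empty and the ungated one is not. At almost all such times, the gated outflow equals its inflow and is below $1/m$, so it is zero. The ungated outflow is $\theta_i$. By (8), these times have measure at most $d_i'/\theta_i$. Since
$$\mathbb E\big[\theta_i^{-1}\mathbf 1\{\theta_i<1/m\}\big]=R\sum_{k<U/m}\frac1k\le RH,$$
summing over $i$ and using (9) gives
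$$\mathbb E|\{Y\ne Y^\circ\}|\le C(RH)^3T/m^2\le CT/\sqrt m .$$

When $\Lambda(t)\ge H$, we have $\mathbb EY^\circ\ge R\Lambda/2$. Chebyshev's inequality then gives $\mathbb P(Y^\circ<R\Lambda/4)\le8/(RH)\le16/\sqrt m$. Define
$$F=\{t:\Lambda(t)\ge H,\ Y(t)<R\Lambda(t)/4\},\qquad F'=\{t:(\mathbf 1_F)^*(t)>1/2\}.$$
Both sets are determined by the stream and the pilot, and
$$\mathbb E|F'|\le2\,\mathbb E|F|\le CT/\sqrt m. \tag{11}$$

### 4. The main gate is rarely closed

Condition on the pilot, fix $t\in(0,T]\setminus F'$, and put
$$r_i=\sup_{0\le a<t}\frac{\int_a^tu_i}{\int_a^ts}.$$
For $k\ge0$, let $a_k$ be the last time in $[0,t]$ at which $\Lambda\le2^kH$. It exists by lower semicontinuity and equals $t$ for large $k$. Set $a_{-1}=0$.

Take $a\in[a_{k-1},a_k)$. If $k\ge1$, then $\Lambda>2^{k-1}H$ on $(a,t]$. At least half of this interval lies outside $F$, and there $s\ge4^{k-3}$. Hence
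$$\int_a^ts\ge4^k(t-a)/128,$$
which also holds for $k=0$ because $s\ge1$.

The average of $u_i$ over $(a,t)$ is at most $u_i^*(a_k)$ plus its average over $(a_k,t)$, the latter being omitted if $a_k=t$. These bounds do not depend on $a$, and they sum over $i$ to at most $2^kH+1$. Therefore
$$\sum_ir_i\le128\sum_{k\ge0}4^{-k}(2^kH+1)\le320H .$$

Consider the main bank with the same speed $s$ but with its gate always open. For $j<H$, bucket $(i,j)$ is nonempty at time $t$ exactly when $v2^{-j}<r_i$. Symbol $i$ thus occupies this bank with probability at most $\omega_H+2r_i/v$. The expected occupancy is at most
$$m/4+640H/v=m/2 .$$
By Chebyshev's inequality, given $J_i$, the probability that at least $m$ other symbols occupy it is at most $2/m$.

Let $d_i$ be the inflow of symbol $i$ discarded by the main gate. As for the pilot, it follows that
$$\mathbb E[d_i\mid\text{pilot},J_i]\le\int u_i\,(\mathbf 1_{F'}+2/m).$$
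Since $\mathbb E[1/\omega_{J_i}]=H$, (11) yields
$$\mathbb E\sum_id_i/\omega_{J_i}\le CHT/\sqrt m. \tag{12}$$

### 5. The velocities cancel

Let $o_{i,j}$ be the outflow of the ungated bucket $(i,j)$. Then $o_{i,0}=u_i$, because $\lambda_0\ge1/m$, and $o_{i,H}=0$. Without the gate, the velocity of (4) would be
$$\xi_i=-u_i+\frac{o_{i,J_i-1}-o_{i,J_i}}{\omega_{J_i}} .$$
Given the pilot, the variables $\xi_i(t)$ are pairwise independent, and their means telescope to zero. Using $|o_{i,j-1}-o_{i,j}|\le\lambda_{j-1}$ and $1/\omega_j\le2^j$, we get
$$\mathbb E[\xi_i^2\mid\text{pilot}]\le\sum_{j=1}^H\frac{(o_{i,j-1}-o_{i,j})^2}{\omega_j}\le2vs\sum_{j=1}^H(o_{i,j-1}+o_{i,j}).$$
Since $\sum_i\int o_{i,j}\le T$ for each $j$,
$$\mathbb E\int\frac1s\Big\|\sum_i\xi_i\psi_i\Big\|^2\le4vHT,\qquad\mathbb E\int\sum_i|\xi_i|\le(2H+1)T .$$
By Cauchy–Schwarz and (10), the first bound gives
$$\mathbb E\int\Big\|\sum_i\xi_i\psi_i\Big\|\le CT\sqrt{vH}\le CHT/\sqrt m .$$
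Finally, (8) gives $\int|\dot w(i)-\xi_i|\le2d_i/\omega_{J_i}$. Adding (12) to the bounds above proves (5) and (6). ∎

## Appendix B. Proof of Lemma 2

Put $c_n=\mu_{n-1}+\delta_n-\mu_n$ and $B=\sum_n\|c_n\|$. Since $U>2M$, we have $B>0$. The norm of a signed measure $c$ is given by
$$\|c\|^2=\frac12\sum_xc(x)^2+\frac1{2L}\sum_{\text{blocks }I}c(I)^2. \tag{13}$$
We test each $c_n$ against a function $z_n$. Its value at a point will stay fixed while that point is stored, so that the scheme's weights cancel in the sum.

### 1. A change of time

Give the steps consecutive intervals $\Delta_n$ of lengths $1+U\|c_n\|/B$. Their total length is $2U$. For a set $Q$ of consecutive steps, let $\Delta_Q$ be the union of their intervals and $\nu(Q)$ its length. Point $n$ arrives at step $n$, so blocks are also sets of steps. Every block $I$ has $\nu(I)\ge72M$.

In each pair of sibling blocks, call the one with smaller $\nu$ *light*, breaking ties arbitrarily. Then
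$$\sum_{I\text{ light}}\#I=LU/2,\qquad\sum_{I\text{ light}}\nu(I)\le LU .$$
Along the increasing chain of light blocks containing a given point, $\nu$ at least doubles at each step.

For light $I$, define
$$a_I(t)=\Big(1-\frac{\operatorname{dist}(t,\Delta_I)}{\nu(I)}\Big)_+,\qquad f_x(t)=\sum_{I\ni x,\ I\text{ light}}a_I(t).$$
The function $a_I$ is $1/\nu(I)$-Lipschitz, and $\int_{\mathbb R}a_I^2=\frac53\nu(I)$.

### 2. Freezing the test function

Let $D_n=\{n\}\cup\operatorname{supp}\mu_{n-1}\cup\operatorname{supp}\mu_n$, so that $\#D_n\le3M$. A *visit* is a pair $(x,Q)$, where $Q$ is a maximal set of consecutive steps $n$ with $x\in D_n$. It is a *boundary* visit if $Q$ contains $1$ or $U$.

Set $T_Q=2U$ for boundary visits and $T_Q=\nu(Q)$ otherwise. The lengths $\nu(Q)$ of all visits sum to at most $6MU$, and there are at most $6M$ boundary visits. Thus
$$\sum_{\text{visits}}T_Q\le18MU. \tag{14}$$

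For a visit $(x,Q)$ and every $n\in Q$, define
$$z_n(x)=\sum_{\substack{I\ni x,\ I\text{ light}\\ \nu(I)>T_Q}}\ \max_{\Delta_Q}a_I .$$
This is zero on boundary visits.

We compare $z_n(x)$ with $f_x$ on $\Delta_Q$. The blocks with $\nu(I)>T_Q$ contribute a pointwise difference of at most $\sum T_Q/\nu(I)\le2$. The remaining blocks contribute a function of $L^2$ norm at most $\sqrt{5T_Q/3}\,\sum_{k\ge0}2^{-k/2}$. Hence
$$\int_{\Delta_Q}\big(z_n(x)-f_x(t)\big)^2dt\le\Big(2+\frac{\sqrt{5/3}}{1-2^{-1/2}}\Big)^2T_Q\le42\,T_Q. \tag{15}$$

We now estimate
$$S=\sum_n\sum_{x\in D_n}c_n(x)z_n(x)$$
from both sides.

### 3. The lower estimate

Just before and just after a non-boundary visit $(x,Q)$, the weight of $x$ is zero. So $\sum_{n\in Q}c_n(x)=\mathbf 1[x\in Q]$. Since $z_n(x)$ is constant on each visit and zero on boundary visits, $S=\sum_xz_x(x)$.

By (14), at most $U/4$ visits have $T_Q\ge72M$. If the visit of $x$ containing step $x$ is not among them, then $z_x(x)$ equals the number of light blocks containing $x$. That number never exceeds $L$, and its sum over all $x$ is $LU/2$. Therefore
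$$S\ge LU/4 .$$

### 4. The upper estimate

For $t\in\Delta_n$, Cauchy–Schwarz and (13) give
$$\sum_{x\in D_n}c_n(x)z_n(x)=\sum_{I\text{ light}}a_I(t)c_n(I)+\sum_{x\in D_n}c_n(x)\big(z_n(x)-f_x(t)\big)\le\|c_n\|\,G(t),$$
where
$$G(t)^2=2L\sum_{I\text{ light}}a_I(t)^2+2\sum_{x\in D_n}\big(z_n(x)-f_x(t)\big)^2 .$$
By (14) and (15), $\int_0^{2U}G^2\le(\frac{10}3L^2+1512M)U$.

Average over $t\in\Delta_n$, use $\|c_n\|/|\Delta_n|\le B/U$, and sum over $n$. This yields
$$\frac{LU}4\le S\le\frac BU\int_0^{2U}G\le B\sqrt{7L^2+3024M}\le B\sqrt{3031}\,\max\{L,\sqrt M\}.$$
Since $4\sqrt{3031}<221$, the lemma follows. ∎

## References

[1] A. Koppel, A. S. Bedi, B. M. Sadler and V. Elvira, "Nearly consistent finite particle estimates in streaming importance sampling," arXiv:1909.10279.

[2] Y. Engel, S. Mannor and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.* 52, 2004.

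[3] A. Koppel, G. Warnell, E. Stump and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *J. Mach. Learn. Res.* 20, 2019.

[4] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," *COLT*, 2019.

[5] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov, "Towards tight bounds for streaming attention," arXiv:2606.07205.

[6] L. Wang, D. P. Woodruff, S. Xie and S. Zhou, "Space-optimal streaming algorithms via efficient encodings," arXiv:2611.40650.

[7] E. Cohen, N. Duffield, H. Kaplan, C. Lund and M. Thorup, "Stream sampling for variance-optimal estimation of subset sums," arXiv:0803.0473.

[8] A. Shetty, R. Dwivedi and L. Mackey, "Distribution compression in near-linear time," *ICLR*, 2022.

[9] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Springer, 1988.

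[10] J. Misra and D. Gries, "Finding repeated elements," *Sci. Comput. Program.* 2, 1982.

[11] D. McLeish, "A general method for debiasing a Monte Carlo estimator," *Monte Carlo Methods Appl.* 17, 2011.

[12] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.* 63, 2015.

[13] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.* 31, 1985.

[14] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Comm. Pure Appl. Math.* 14, 1961.

[15] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.* 26, 1983.

[16] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.* 1, 1967.

[17] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, "Importance sampling: intrinsic dimension and computational cost," *Statist. Sci.* 32, 2017.

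[18] F. Riesz, "Sur un théorème de maximum de MM. Hardy et Littlewood," *J. London Math. Soc.* 7, 1932.
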